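# Ridge Regularization Can Shrink Distribution-Free Confidence Regions Uniformly over All Data Sets If and Only If $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method gives confidence regions for linear regression whose coverage is exact for all independent symmetric noises. The known size bounds for its ridge variant grow with the penalty. This leaves open whether regularization can help when nothing is known about the true parameter. We prove that it can help uniformly if and only if the number of parameters $d$ is at least three. For $d\ge3$ we tune a ridge penalty separately for each perturbed sum. The coverage stays exact, while the volume, averaged over the algorithm's own randomization, is at most that of SPS on every data set and strictly smaller on almost every one. For $d\le2$ no improvement exists, even in expectation under Gaussian noise. In high dimension, these guarantees are compatible with an exponential gain in volume. With high probability, the region then lies in an ellipsoid whose squared radius is close to $\beta/(1+\beta)$ times the classical one, where $\beta$ is the unknown signal-to-noise ratio. This factor is optimal.

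## 1. Introduction

Regularization is used in system identification because it gives more accurate models than least squares (LS). A robust design profits from this accuracy only if the guaranteed uncertainty region also becomes smaller.

The SPS method (Csáji et al., 2015) provides such regions for any sample size, assuming only that the noises are independent and symmetric. Their size is understood asymptotically (Weyer et al., 2017) and through probably approximately correct (PAC) bounds (Szentpéteri and Csáji, 2025). Related sign-flip regions for a mean are studied by Zinovev (2026).

Regularized variants were proposed by Csáji (2019) and, for a random true parameter, by Pillonetto et al. (2018). Szentpéteri and Csáji (2026) introduced the ridge variant RR-SPS and bounded the size of its outer ellipsoid. Both their bound and their simulated ellipsoids grow with the ridge parameter. This raises the question whether regularization can make a distribution-free region smaller without making it larger elsewhere.

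For Gaussian noise the answer is known as the Stein phenomenon. With known variance, the usual confidence ball can be improved for $d\ge3$ (Stein, 1962; Brown, 1966; Joshi, 1967; Hwang and Casella, 1982). It cannot be improved for $d\le2$ (Joshi, 1969; see Leeb and Kabaila, 2017, for unknown variance). Exact Gaussian regions of smaller volume were built by Shinozaki (1989) and by Tseng and Brown (1997), from whom we borrow the idea of a penalty of the form $1/(A+B\|\theta\|^2)$. Beran (1995) obtained asymptotically valid balls of reduced radius around Stein's estimate.

The finite-sample results in this literature rely on a Gaussian or spherically symmetric law (Casella and Hwang, 2012). A distribution-free region must remain valid even when each noise term takes only two values, of arbitrary magnitude. Any coverage removed from one data set must then be returned to one of finitely many others. Moreover, SPS regions have a data-dependent, non-smooth shape. To our knowledge, no Stein phenomenon has been established in this setting.

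The contributions of the paper are as follows.

1. For $d\ge3$, a self-tuned ridge SPS is constructed that has exact coverage and improves on the volume of SPS data set by data set. The improvement therefore holds for all noise distributions at once.
2. For $d\le2$, SPS is shown to be admissible. When all sign sequences are used, this holds among all distribution-free regions.
3. RR-SPS is shown to minimize the expected volume under the ridge prior, and SPS to be minimax.
4. In high dimension, a region with the properties in item 1 is shown to satisfy a PAC bound whose constant is arbitrarily close to the optimal one.

*Notations:* $[m]\doteq\{1,\dots,m\}$ and $x_+\doteq\max\{x,0\}$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_A^2\doteq x^{\mathrm T}Ax$. For a tuple of vectors $S=(S_j)$, put $|S|\doteq\max_j\|S_j\|$. The unit ball of $\mathbb R^d$ has volume $v_d$, and $d\omega$ is surface measure on the unit sphere. Rank one means largest. Positive constants $c,C$ may change from line to line.

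## 2. Problem setting

We observe $Y_t=\varphi_t^{\mathrm T}\theta^*+W_t$ for $t\in[n]$, with deterministic $\varphi_t\in\mathbb R^d$. In vector form,
$$y=\Phi\theta^*+w.$$
Let $\tilde R$ be the Gram matrix of the regressors. Replacing $\theta$ by $\tilde R^{1/2}\theta$, we assume $\Phi^{\mathrm T}\Phi=I$. This multiplies all volumes by the same constant. Distances and penalties are thus measured in the Mahalanobis metric of the original problem, and the LS estimate is $\hat\theta=\hat\theta(y)=\Phi^{\mathrm T}y$.

Fix integers $m>q>0$ and put $p\doteq1-q/m$. Fix diagonal sign matrices $D_1,\dots,D_m$, and define
$$K_{ij}\doteq\Phi^{\mathrm T}D_iD_j\Phi .$$
These matrices are symmetric and have norm at most one. Two lists are of main interest. The *random list* has i.i.d. signs, and we condition on it. The *complete list* contains one matrix from each pair $\pm D$, so that $m=2^{n-1}$.

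### 2.1 Assumptions

**Assumption 1.** *The noises $W_t$ are independent and symmetric about zero.*

**Assumption 2.** *Every set of $d$ regressors is linearly independent, and $n\ge d+2$.*

**Assumption 3.** *$D_i\ne\pm D_j$ for $i\neq j$. For each $i$ and each unit vector $\omega$, fewer than $q$ indices $j\ne i$ have $\|K_{ij}\omega\|=1$.*

Assumption 3 makes the SPS regions bounded. Under Assumption 2, it holds if every $D_iD_j$ with $i\ne j$ has at least $d$ entries of each sign, because then $I\pm K_{ij}\succ0$.

For the complete list it holds if $n\ge d+\log_2\frac1{1-p}$, that is, if $q\ge2^{d-1}$. Indeed, $\|\Phi^{\mathrm T}D\Phi\omega\|=1$ means that $D\Phi\omega\in\operatorname{range}\Phi$. Such a $D$ is determined by its signs on any $d$ coordinates that include the zeros of $\Phi\omega$. This leaves at most $2^{d-1}$ pairs $\pm D$, one of which is $\pm I$.

## 3. The self-tuned ridge SPS algorithm

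### 3.1 Rules and their coverage

A *rule* is a family of measurable functions $\psi_i:\mathbb R^d\times\mathbb R^n\to[0,1]$, $i\in[m]$. The user draws a reference index $i$ uniformly from $[m]$ and $U$ uniformly from $[0,1]$, and reports $\{\theta:\psi_i(\theta,y)>U\}$. As in Joshi (1969), the *volume* is
$$V_i(y)\doteq\int\psi_i(\theta,y)\,d\theta .$$
It involves no averaging over the data.

Write $y_i^\pm\doteq\Phi\theta\pm D_i\varepsilon$. A rule is *valid* if
$$\frac12\sum_{i,\pm}\psi_i(\theta,y_i^\pm)\ge m-q\qquad\text{for all }\theta\in\mathbb R^d,\ \varepsilon\in\mathbb R^n, \tag{1}$$
and *exact* if (1) always holds with equality.

**Theorem 1.** *Under Assumption 1, a valid rule covers $\theta^*$ with probability at least $p$, and an exact rule covers it with probability $p$. For the complete list, every randomized region that has coverage at least $p$ for all $\theta^*$ and all such noises is a valid rule.*

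**Proof.** Put $\theta=\theta^*$ and $\varepsilon=w$ in (1) and take expectations, using that $\pm D_iw$ has the law of $w$. For the converse, let every $\psi_i$ be the inclusion probability of the region. Then (1) is the coverage requirement for the noises $W_t=\pm\varepsilon_t$. ∎

We build exact rules from *selections*, a form of the perturbed data set methods of Kolumbán et al. (2015). A selection receives $\theta$ and the data sets
$$y_j\doteq\Phi\theta+\xi_jD_j\varepsilon,\qquad \xi_j\in\{\pm1\},\quad j\in[m].$$
It rejects exactly $q$ indices, possibly at random, and accepts the others. To evaluate $\psi_i(\theta,y)$, set $\varepsilon=D_i(y-\Phi\theta)$ and $\xi_i=1$, and draw the other $\xi_j$ as independent fair signs. Then $\psi_i(\theta,y)$ is the probability that $i$ is accepted. The left side of (1) is the expected number of accepted indices for uniform $\xi$, so the rule is exact.

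Let $S_j\doteq\Phi^{\mathrm T}D_j\varepsilon$, so that $\hat\theta(y_j)=\theta+\xi_jS_j$. SPS is the selection that rejects the $q$ largest $\|S_j\|$, with ties broken by index. For the random list this is the usual SPS, up to the handling of ties. Its rule and volume are denoted by $\psi^\circ$ and $V^\circ$.

For reference index $i$ we have
$$S_i=\hat\theta-\theta,\qquad S_j=e_j+K_{ij}S_i,\qquad e_j\doteq\Phi^{\mathrm T}D_iD_j(y-\Phi\hat\theta). \tag{2}$$
The tuple $e=(e_j)$ and the scale $s\doteq|e|$ depend only on $(i,y)$.

### 3.2 The self-tuned indicator

Let $d\ge3$ and $\mu\in(0,1)$. We regularize only the sums of ranks $q$ and $q+1$, and only when they are separated from the rest.

Put $A_j\doteq\|S_j\|^2$. For $j\ne k$, let $A^+$ and $A^-$ be the $(q-1)$th and $q$th largest of the $A_l$ with $l\ne j,k$. Set $A^+=\infty$ if $q=1$, and $A^-=0$ if $q=m-1$. Define
$$\begin{aligned}
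\tau_{jk}(S)&\doteq\min\{A_j,A_k\}-S_j^{\mathrm T}K_{jk}S_k,\\
\Delta_{jk}(S)&\doteq|S|^{-2}\min\big\{A^+-\max\{A_j,A_k\},\ \min\{A_j,A_k\}-A^-,\ \tau_{jk}\big\},\\
\chi_j(S)&\doteq\big(\max_{k\neq j}\Delta_{jk}(S)-\mu\big)_+ ,
\end{aligned}$$
with $\Delta_{jk}(0)=0$. At most one pair has $\Delta_{jk}>0$, and it occupies ranks $q$ and $q+1$. We call it the *critical pair*.

Fix an index $j$, a tuple $e$ with $e_j=0$, and a unit vector $\omega$. Motivated by (2), consider the ray
$$S(t)\doteq(e_l+tK_{jl}\omega)_{l\in[m]},\qquad f_l(t)\doteq t^2-\|S_l(t)\|^2,\qquad t\ge0. \tag{3}$$
Each $f_l$ is convex, with $f_l(0)\le0$. Let $\rho=\rho(e,\omega)$ be the $q$th largest of the numbers $\sup\{t:f_l(t)\le0\}$, $l\ne j$. This is the radius of the SPS region along the ray. Put $B=B(e,\omega)\doteq S(\rho)$.

Choose a finite group $\Gamma$ of orthogonal matrices that contains $-I$ and has no invariant subspace of dimension one or two. The signed permutation matrices will do. The average of $\gamma\omega\omega^{\mathrm T}\gamma^{\mathrm T}$ over $\Gamma$ has trace one and $\Gamma$-invariant eigenspaces, so
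$$\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}(z^{\mathrm T}\gamma\omega)^2\le\frac{\|z\|^2}3\qquad\text{for all }z. \tag{4}$$
A group of bounded order also exists: split the coordinates into blocks of sizes 3, 4 or 5, and apply the same signed permutation to all blocks of equal size.

Define
$$\bar\chi\doteq\min_{\gamma\in\Gamma}\chi_j(B(e,\gamma\omega)),\qquad \rho_{\min}\doteq\min_{\gamma\in\Gamma}\rho(e,\gamma\omega),\qquad \ell\doteq\rho(e,\omega)+\rho(e,-\omega).$$
Let $N(\theta)\doteq(20s/\mu)^2+\|\theta\|^2$ with $s=|e|$. If $B$ has a critical pair $\{j,k\}$, put $\tau\doteq\tau_{jk}(B)$. Finally, let $\eta\doteq c_\mu/d^2$, where $c_\mu>0$ is a small constant depending only on $\mu$.

**Table 1. Pseudocode: self-tuned ridge selection $(\mu)$**

| Step | Operation |
|---|---|
| 1. | Compute $S_1,\dots,S_m$. Initialize $\zeta_j=\lambda_j=\nu_j=0$ for all $j$. |
| 2. | For each $j$ with $\chi_j(S)>0$, evaluate the quantities above at $e=(S_l-K_{jl}S_j)_l$ and $\omega=S_j/\lVert S_j\rVert$. If $\bar\chi>0$, set $\zeta_j,\lambda_j,\nu_j$ by (5). |
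| 3. | Compute the scores $Z_j\doteq\lVert\xi_jS_j-\lambda_j\theta\rVert^2-\nu_j$. |
| 4. | Reject the $q$ largest scores, with ties broken by index. |

The weight, ridge parameter and offset in Step 2 are
$$\zeta_j\doteq\min\{\chi_j(S),\bar\chi\}\Big(\frac{\rho_{\min}}\rho\Big)^d,\qquad
\lambda_j\doteq\frac{\eta\,\zeta_j\,\tau s^2}{\rho\,\ell\,N(\theta)},\qquad
\nu_j\doteq\frac{\eta^{3/2}\zeta_j\,s^4}{N(\theta)}. \tag{5}$$
They are unchanged under $S\to-S$. The scores are therefore functions of $\theta,y_1,\dots,y_m$, and Table 1 defines an exact rule $\psi^\mu$. The *self-tuned ridge SPS* uses $\mu=2^{-k}$ with probability $2^{-k}$, $k\ge1$.

The form of $\lambda_j$ makes the first-order effect of an index's own penalty on its volume negative. The signs $\xi_j$ cancel the first-order effect of its competitor's penalty, and the offsets $\nu_j$ compensate for the second-order effect.

## 4. Admissibility of SPS

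**Theorem 2.** *Let Assumptions 2 and 3 hold.*

*(a) If $d\ge3$, the self-tuned ridge SPS is exact and satisfies*
$$V_i(y)\le V_i^\circ(y)\qquad\text{for all } i\in[m],\ y\in\mathbb R^n,$$
*with strict inequality for Lebesgue-almost all $y$.*

*(b) Let $d\le2$ and $w\sim\mathcal N(0,\sigma^2I)$ for one fixed $\sigma>0$. If the expected volume of a valid rule is at most that of SPS for every $\theta^*$, then the rule equals SPS almost everywhere.*

Thus SPS can be improved uniformly over all data sets if and only if $d\ge3$. For the complete list, Theorem 1 shows that (b) covers all distribution-free regions. If a random list violates Assumption 3, one may run SPS instead, which preserves exactness.

**Proof.** We use three lemmas, which are proved in the subsections below.

**Lemma 1.** *(i) There is a constant $C$ such that $\rho(e,\omega)\le C|e|$. In particular, SPS accepts $i$ only if $\|S_i\|\le Cs$.*

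*(ii) For $i\ne j$, the quadratic form $F_{ij}(\varepsilon)\doteq\|S_i\|^2-\|S_j\|^2$ is nonzero and contains no squared terms.*

*(iii) If $d\ge2$, then for every $i$, almost every $y$ and almost every $\omega$, there is a $k$ with $\Delta_{ik}(B(e,\omega))>0$.*

**Lemma 2.** *If $d\ge3$ and $c_\mu$ is small enough, then for all $i$ and $y$,*
$$V_i^\circ(y)-V_i^\mu(y)\ge\frac{\eta\,s^2}{24\,N(\hat\theta)}\int\bar\chi\,\rho_{\min}^d\,d\omega, \tag{6}$$
*where the right side is zero if $s=0$. Moreover, $\psi_i^\mu(\hat\theta-t\omega,y)=0$ for $t>(1+1/d)\rho$.*

By Lemma 1(iii), for almost every $y$ and $\omega$ we have $\bar\chi>0$ for all small $\mu$. For almost every $y$, the integral in (6) is therefore positive for some dyadic $\mu$. Averaging (6) over $\mu$ proves (a).

For (b) we use the method of Blyth (1951), after rescaling to $\sigma=1$. Let $\pi$ be an integrable prior weight for $\theta^*$, and let $M(y)$ be the corresponding marginal weight of the data. A change of variables gives
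$$\sum_i\int V_i(y)M(y)\,dy=\frac12\iint\sum_{i,\pm}\psi_i(\theta,y_i^\pm)M(y_i^\pm)\,d\varepsilon\,d\theta. \tag{7}$$
Under (1), the integrand is minimized by accepting the $2(m-q)$ smallest values $M(y_i^\pm)$. Let $R_\pi(\theta,\varepsilon)\ge0$ be the excess of the SPS integrand over this minimum.

**Lemma 3.** *Let $d\geq 1$ and $\pi=e^{-g}$, where $g$ is Lipschitz. Suppose that $\|\nabla g(\theta)\|\le L(\theta)\le1$ and $L(\theta+z)\le(1+\|z\|)^2L(\theta)$. Then, with $C$ independent of $\pi$,*
$$\int R_\pi(\theta,\varepsilon)\,d\varepsilon\le C\pi(\theta)L(\theta)^2\ln\big(e+1/L(\theta)\big).$$

Put $r=e+\|\theta\|$ and $t=\ln\ln r$. For $0<a\le1/4$ and $T\ge2$, take
$$g=at^2+\frac{\|\theta\|}T,\qquad L=L_1+\frac1T,\qquad L_1=\frac{2a(1+t)}{r\ln r}.$$
These satisfy the conditions of Lemma 3. Up to a factor of two, the two terms of $L$ can be treated separately.

Since $d\le2$, the radial volume element is at most $Cr\,dr$. Also $\ln(e+1/L_1)\le C\ln(1/a)\ln r$. The contribution of $L_1$ to $\iint R_\pi$ is thus at most
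$$Ca^2\ln(1/a)\int_0^\infty(1+t)^2e^{-at^2}dt\le C\sqrt a\,\ln(1/a).$$
Splitting the integral at $\|\theta\|=\sqrt T$, the contribution of $1/T$ is at most
$$C\ln(e+T)\Big(T^{-1}+e^{-a(\ln\ln(e+\sqrt T))^2}\Big).$$
This tends to zero as $T\to\infty$ for fixed $a$. Hence there is a sequence of priors with $\pi\le1$, $\pi\to1$ pointwise, and $\iint R_\pi\to0$.

Let $\psi$ be as in (b), and put
$$X_\pi\doteq R_\pi+\sum_{i,\pm}(\psi_i-\psi_i^\circ)(\theta,y_i^\pm)\,M(y_i^\pm)\ge0.$$
The expected volume of SPS is finite by Lemma 1(i) and does not depend on $\theta^*$. So (7) gives $\iint X_\pi\le\iint R_\pi\to0$.

Along the sequence, $M(y_i^\pm)\to c\exp\{(\|S_i\|^2-\|\varepsilon\|^2)/2\}$. By Lemma 1(ii), the $\|S_i\|$ are distinct for almost every $\varepsilon$. For such $\varepsilon$, SPS is the unique minimizer of the integrand with the limiting weights. Fatou's lemma now gives $\psi=\psi^\circ$ almost everywhere. ∎

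Identity (7) also yields an optimality property of the fixed-penalty method of Szentpéteri and Csáji (2026). In our coordinates, RR-SPS run with the matrices $\pm D_j$ rejects the $2q$ largest of the $2m$ scores
$$\|\pm S_j-\Lambda\theta\|^2_{(I+\Lambda)^{-1}},\qquad\Lambda\doteq\lambda\tilde R^{-1}.$$
The following argument combines those of Pratt (1961) and Lehmann and Stein (1949).

**Corollary 1.** *Let Assumptions 2 and 3 hold, and let $w\sim\mathcal N(0,\sigma^2I)$. Among valid rules, this RR-SPS minimizes the expected volume under the prior $\theta^*\sim\mathcal N(0,\sigma^2\Lambda^{-1})$. SPS minimizes the supremum over $\theta^*$ of the expected volume.*

**Proof.** For this prior, $-2\sigma^2\ln M(y_j^\pm)$ equals, up to an additive constant,
$$\min_\vartheta\big\{\|y_j^\pm-\Phi\vartheta\|^2+\|\vartheta\|_\Lambda^2\big\}=\|\varepsilon\|^2+\|\theta\|_\Lambda^2-\|\pm S_j-\Lambda\theta\|^2_{(I+\Lambda)^{-1}}.$$
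Hence RR-SPS minimizes the integrand of (7). For the second claim, apply Lemma 3 with $g=\|\theta\|/T$ and normalize the prior. The constant risk of SPS exceeds the Bayes risk by $O(T^{-2}\ln T)$, which tends to zero. ∎

### 4.1 Proof of Lemma 1

(i) By compactness and Assumption 3, the $q$th largest of the numbers $\|K_{ij}\omega\|$, $j\neq i$, is at most some $\bar\kappa<1$, uniformly in $i$ and $\omega$. If $q$ indices $j\ne i$ have $f_j(t)\le0$, one of them gives $t\le|e|+\bar\kappa t$.

(ii) Use $D_i\varepsilon$ as the variable, and call it $\varepsilon$ again. Let $P=\Phi\Phi^{\mathrm T}$, and let $J$ be the set of positive entries of $D_iD_j$. Then
$$F_{ij}=4\,\varepsilon_J^{\mathrm T}P_{J,J^c}\,\varepsilon_{J^c}.$$
With $Q=\Phi_J^{\mathrm T}\Phi_J$, Assumption 2 gives
$$\operatorname{rank}P_{J,J^c}=\operatorname{rank}Q(I-Q)=\operatorname{rank}Q+\operatorname{rank}(I-Q)-d=\min\{|J|,\,n-|J|,\,d,\,n-d\}. \tag{8}$$
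This is positive for every nontrivial $J$.

(iii) We first show that $F_{ij}$ and $F_{ik}$ have no common factor when $i,j,k$ are distinct. If they are proportional, their two partitions separate the same nonzero entries of $P$. The symmetric difference of the two sets then separates none, so it is trivial by (8). This gives $D_j=\pm D_k$, which is excluded.

Suppose they share a linear factor. Then both ranks in (8) equal one, so each partition splits off a single coordinate. The forms are thus multiples of $\varepsilon_tl_t$ and $\varepsilon_ul_u$, where $t\ne u$ and $l_t=\sum_{v\ne t}P_{tv}\varepsilon_v$. A common factor would give a nontrivial combination of columns $t$ and $u$ of $P$ that is supported on $\{t,u\}$. This combination is nonzero, since $\varphi_t$ and $\varphi_u$ are independent. But every nonzero vector in $\operatorname{range}\Phi$ has at least $n-d+1\ge3$ nonzero entries, a contradiction.

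The set $\{F_{ij}=F_{ik}=0\}$ therefore has dimension at most $n-2$. So does its image under the semialgebraic map that sends $\varepsilon$ to the LS residual and the direction $S_i/\|S_i\|$. The target of this map has dimension $n-1$. By Fubini's theorem, for almost every $y$ and $\omega$, no two of the $f_j$, $j\neq i$, have a common positive zero.

Next, $e_j$ is a linear function of $y$ with Gram matrix $I-K_{ij}^2=4Q(I-Q)\ne0$. So $f_j(0)<0$ for all $j\neq i$ and almost every $y$. At $t=\rho$, exactly one $f_k$ then vanishes and exactly $q-1$ others are negative. Finally, $\tau_{ik}(B)=\rho f_k'(\rho)/2>0$ by convexity. Hence $\Delta_{ik}(B)>0$. ∎

### 4.2 Proof of Lemma 2

In this proof all constants depend only on $\mu$. We write $x\asymp x'$ if $cx\le x'\le Cx$.

*Step 1: regularity.* Order statistics are 1-Lipschitz in the maximum norm, so $\Delta_{jk}$ has local Lipschitz constant $C/|S|$. Suppose that $\Delta_{jk}(S)>0$, and put $e_l=S_l-K_{jl}S_j$. Since $S_k^{\mathrm T}e_k\ge\tau_{jk}$, we have
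$$\Delta_{jk}|S|\le s\le2|S|,\qquad\min\{A_j,A_k\}\ge\Delta_{jk}|S|^2. \tag{9}$$
Along the ray (3),
$$tf_k'(t)/2=A_j-S_j^{\mathrm T}K_{jk}S_k\ge\tau_{jk}(S(t)), \tag{10}$$
with equality when $f_k(t)=0$.

Suppose that $\Delta_{jk}(S(t))>0$. Among the $f_l(t)$ with $l\ne j,k$, exactly $q-1$ are then negative and the rest are positive. By convexity, the negative ones are negative on $(0,t]$ and the positive ones are positive on $[t,\infty)$. Consequently,
$$\Delta_{jk}(S(t))>0\quad\Longrightarrow\quad\big(f_k(t)=0\iff t=\rho\big). \tag{11}$$
If $\Delta_{jk}(B)>0$, SPS accepts $j$ on $(0,\rho)$ and rejects it on $(\rho,\infty)$.

By (9)–(11) and the implicit function theorem, the set of $(e,\omega)$ with $\max_k\Delta_{jk}(B)>\mu/2$ is open. On this set $\rho$ is smooth, with $|d\rho|\le C(|de|+s\|d\omega\|)$. The subset where $\max_k\Delta_{jk}(B)\ge\mu$ is closed in $\{e\ne0\}$. Indeed, $|B|\asymp s$ there by (9), and (11) identifies any limit of such tuples $B$. Therefore $\chi_j(B)$ and $\bar\chi$ are continuous on $\{e\neq0\}$, with increments at most $C(|de|/s+\|d\omega\|)$.

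Where $\zeta_j>0$, (9) gives
$$s\asymp|S|\asymp\|S_j\|\asymp|B|\asymp\rho\asymp\rho_{\min}\asymp\ell\asymp\sqrt\tau.$$
As $\rho_{\min}/\rho\le1$, the weight $\zeta_j$ is continuous for $S\neq0$, with local Lipschitz constant $Cd/|S|$.

Put $u\doteq|S|/(|S|^2+\|\theta\|^2)^{1/2}$. Where $\zeta_j>0$, we have $s^2/N\asymp u^2$ and $\lambda_j\asymp\eta\zeta_ju^2$. Write
$$Z_j=A_j-\xi_ja_j-b_j,\qquad a_j\doteq2\lambda_j\theta^{\mathrm T}S_j,\qquad b_j\doteq\nu_j-\lambda_j^2\|\theta\|^2.$$
Since $\|\theta\|\le|S|/u$, for small $\eta$ we obtain
$$|a_j|\le C\eta\zeta_ju|S|^2,\qquad b_j\asymp\eta^{3/2}\zeta_ju^2|S|^2. \tag{12}$$
By the product rule, $a_j$ and $b_j$ have local Lipschitz constant at most $Cd\eta u|S|$ in $(S,\theta)$. Neither depends on $\xi$.

*Step 2: decisions change only near the boundary.* Fix $i,y,\omega$ and follow $\theta=\hat\theta-t\omega$. The sums are then given by (3) with $j=i$.

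Suppose the decision on $i$ differs from that of SPS at some $t$. Then some $\zeta_j$ is positive, so there is a critical pair with $\Delta>\mu$. By (12), only its two scores move, each by less than $\mu|S|^2$. They keep ranks $q$ and $q+1$ and can only exchange places. The pair is thus $\{i,k\}$ for some $k$, and $|f_k(t)|\le C\eta|S(t)|^2$.

Within distance $c|S(t)|$ of $t$ we have $\Delta_{ik}\ge\mu/2$, and hence $f_k'\ge c|S(t)|$ by (10). So $f_k$ has a zero within $C\eta|S(t)|$ of $t$. By (11), this zero is $\rho$.

It follows that decisions change only on rays with $\Delta_{ik}(B)\ge\mu/2$ for some $k$, and only in the interval
$$\mathcal J\doteq\{t:|t-\rho|\le C_1\eta|B|\}.$$
We may enlarge $C_1$, and then take $c_\mu$ so small that $C_1\eta|B|\le\rho/d$. This proves the last claim of the lemma.

*Step 3: the change along one ray.* Consider such a ray. For small $\eta$, the critical pair is $\{i,k\}$ throughout $\mathcal J$, and $u$ and $|S|$ vary there by at most a factor of two. Acceptance at $t\in\mathcal J$ implies
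$$f_k(t)+H(t)\le0,\qquad H\doteq-a_i-b_i+\xi_ka_k+b_k.$$
From now on, quantities without an argument are evaluated at $t=\rho$.

Let $f'\doteq f_k'(\rho)=2\tau/\rho\asymp|B|$. The function $H$ is Lipschitz on $\mathcal J$ with constant $L_H=Cd\eta u|B|\le f'/2$. By convexity, $f_k(t)\ge f'\cdot(t-\rho)$. So acceptance implies $f'\cdot(t-\rho)+H-L_H|t-\rho|\le0$, and hence
$$t-\rho\le z\doteq-\frac H{f'}+\frac{2L_H|H|}{f'^2}.$$
For $C_1$ large enough, $|z|\le2|H|/f'\le C_1\eta|B|\le\rho/d$. The accepted part of the whole ray therefore lies in $[0,\rho+z]$.

Use $(1+x)^d\le1+dx+d^2x^2$ for $|x|\le1/d$, together with (12). The change of volume per unit solid angle is at most
$$\frac{(\rho+z)^d-\rho^d}d\le\frac{\rho^{d-1}}{f'}\Big(-H+Cd\eta^2(\zeta_i+\zeta_k)u^2|B|^2\Big).$$
Averaging over $\xi_k$ removes $a_k$. Since $d\eta^2=\sqrt{c_\mu}\,\eta^{3/2}$, the term $-b_k$ absorbs the error term containing $\zeta_k$, by (12).

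At $t=\rho$ we have $S=B$, so $\zeta_i=\bar\chi(\rho_{\min}/\rho)^d$ and $a_i=2\lambda_i\rho\,\theta^{\mathrm T}\omega$. Substituting (5), the average change is at most
$$\eta\,s^2\,\bar\chi\,\rho_{\min}^d\left(\frac{\omega^{\mathrm T}(\hat\theta-\rho\omega)}{\ell\,N(\hat\theta-\rho\omega)}+\frac{C\sqrt\eta}{N(\hat\theta)}\right), \tag{13}$$
read as zero if $\bar\chi=0$. On all other rays nothing changes and $\bar\chi=0$, so the bound holds for every $\omega$.

*Step 4: averaging over directions.* The factor $\bar\chi\rho_{\min}^d$ and the measure $d\omega$ are $\Gamma$-invariant. We may therefore average the bracket in (13) over an orbit on which $\bar\chi>0$. By (9), all radii on this orbit are at most $s/\mu\le\sqrt{N(\hat\theta)}/20$.

Put $\phi(t)\doteq\omega^{\mathrm T}(\hat\theta+t\omega)/N(\hat\theta+t\omega)$ and $\rho'\doteq\rho(e,-\omega)$. The mean of the first term of the bracket over $\pm\omega$ is
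$$-\frac{\phi(\rho')-\phi(-\rho)}{2(\rho+\rho')}=-\frac{\phi'(t_*)}2\qquad\text{for some }t_*\in[-\rho,\rho'].$$
After a shift of its argument, $\phi$ has the form $x/(x^2+c^2)$. Thus $|\phi''|\le2N^{-3/2}$. As $\sqrt N$ is 1-Lipschitz,
$$|\phi'(t_*)-\phi'(0)|\le\frac{2}{20\cdot0.95^3\,N(\hat\theta)}\le\frac1{6N(\hat\theta)}.$$
Finally, $\phi'(0)=1/N(\hat\theta)-2(\omega^{\mathrm T}\hat\theta)^2/N(\hat\theta)^2$, and by (4) its orbit average is at least $1/(3N(\hat\theta))$.

The average of the bracket is therefore at most $(-1/12+C\sqrt\eta)/N(\hat\theta)\le-1/(24N(\hat\theta))$. Integrating over $\omega$ gives (6). ∎

### 4.3 Proof of Lemma 3

Let $h$ be the convolution of $\pi$ with the standard Gaussian density. Then
$$M(y_i^\pm)=c\,e^{-(\|\varepsilon\|^2-\|S_i\|^2)/2}\,h(\theta\pm S_i).$$
The assumptions give $|g(\theta+z)-g(\theta)|\le\min\{\|z\|,\,L(\theta)(1+\|z\|)^3\}$. Convolving, and using $\|S_i\|\le\|\varepsilon\|$, we get
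$$|h(\theta\pm S_i)-\pi(\theta)|\le C\pi(\theta)L(\theta)e^{2\|\varepsilon\|},\qquad h(\theta\pm S_i)\ge c\,\pi(\theta)e^{-\|\varepsilon\|}. \tag{14}$$

The excess $R_\pi$ is at most the sum of $(M(y_i^\pm)-M(y_j^\pm))_+$ over all $i$ accepted by SPS, all $j$ rejected by it, and all four choices of signs. For accepted $i$, the squared residual norm $\|\varepsilon\|^2-\|S_i\|^2$ is at least $s^2$. By Lemma 1(i), it is therefore at least $c\|\varepsilon\|^2$. By (14), each term is at most
$$Ce^{-c\|\varepsilon\|^2}\big(h(\theta\pm S_i)-e^{|F_{ij}|/2}h(\theta\pm S_j)\big)_+\le C\pi L\,e^{-c\|\varepsilon\|^2+2\|\varepsilon\|}\,\mathbb I\big(|F_{ij}|\le CLe^{3\|\varepsilon\|}\big).$$

By Lemma 1(ii), $F_{ij}=\varepsilon_tl+l'$ for some coordinate $t$, where $l$ is a nonzero linear form and neither $l$ nor $l'$ involves $\varepsilon_t$. The sections of $\{\|\varepsilon\|\le k,\ |F_{ij}|\le x\}$ in this coordinate have length at most $\min\{2k,2x/|l|\}$. For $k\ge1$, the set thus has measure at most $Ck^nx\ln(e+1/x)$. Summing over the shells $k-1\le\|\varepsilon\|<k$, with $x=CLe^{3k}$, proves the lemma. ∎

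## 5. PAC bounds for the reduced regions

The gain in (6) may be small. We now show that it can be turned into a large one without losing either exactness or the uniform comparison with SPS.

For a pair $(i,y)$ and $\delta\in(0,1)$, define
$$\alpha\doteq\big(1-s^2/\|\hat\theta\|^2\big)_+,\qquad\mathcal O_i(y)\doteq\big\{\theta:\|\theta-\alpha\hat\theta\|^2\le(\alpha+\delta)s^2\big\},$$
with $\alpha=0$ if $\hat\theta=0$. In the original coordinates $\mathcal O_i$ is an ellipsoid. Its center is the ridge estimate with penalty $1/\alpha-1$, an estimate of James–Stein type.

**Theorem 3.** *(a) For all $\bar\beta<\infty$ and $\delta\in(0,1)$ there is a $q_0$ such that, for all $q\ge q_0$ and $m\ge q+2$, there are $\kappa>0$ and $d_0$ with the following property. Let Assumption 2 hold, let $d\ge d_0$, and let $\max_{j\ne k}\|K_{jk}\|\le\kappa$. Then there is an exact rule that satisfies the conclusions of Theorem 2(a) and the following bound.*

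*Suppose the noises satisfy Assumption 1, have a common variance $\sigma^2>0$, and are $L_0\sigma$-subgaussian. Suppose that $\beta\doteq\|\theta^*\|^2/(d\sigma^2)\le\bar\beta$. Then, with probability at least $1-Ce^{-cd}$, the region is contained in $\mathcal O_i(y)$ and*
$$(\alpha+\delta)s^2\le\Big(\frac\beta{1+\beta}+2\delta\Big)d\sigma^2, \tag{15}$$
*while the SPS region contains a ball of squared radius $(1-\delta)d\sigma^2$. The rule does not use $\sigma$, $\beta$ or $L_0$. The constants $c,C$ depend only on $\bar\beta,\delta,m,L_0$.*

*(b) Fix $p$, $\beta>0$ and $0<\delta<\beta/(1+\beta)$. Consider any region with coverage at least $p$ under Gaussian noise of known variance $\sigma^2$. For some $\theta^*$ with $\|\theta^*\|^2\le\beta d\sigma^2$, its volume exceeds that of a ball of squared radius $(\frac\beta{1+\beta}-\delta)d\sigma^2$ with probability at least $p-o(1)$, as $d\to\infty$.*

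For example, at $\beta=1$ the squared radius is nearly halved. The condition on $K_{jk}$ is an incoherence condition. For the random list, the matrix concentration bound of Szentpéteri and Csáji (2026) and a union bound show that it fails with probability at most $dm^2\exp\{-\kappa^2/(2\max_t\|\varphi_t\|^2)\}$. Here the $\varphi_t$ are the normalized regressors. If $\max_t\|\varphi_t\|^2=O(d/n)$, a sample size of order $d\ln d$ suffices.

**Proof.** Call the $m-1$ numbers $\|e_j\|$, $j\ne i$, the *profile* of $(i,y)$. The profile of $(j,y_j)$ consists of the numbers $\|S_l-K_{jl}S_j\|$, $l\ne j$. By (2), the following holds whenever $s\le2$, $\|S_i\|\le2$ and $\kappa\le1/2$:

(P) The profile of $(j,y_j)$ is that of $(i,y)$ with $\|e_j\|$ replaced by $\|S_i\|$, up to an error of $5\kappa$ in each entry.

The bound (6) degenerates when entries of the profile nearly coincide. The next lemma removes this defect.

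**Lemma 4.** *Let Assumption 2 hold. Let $d\ge3$, $3\le q\le m-2$, $0<h\le1/(10m)$ and $\max_{j\ne k}\|K_{jk}\|\le\kappa\le h/(400m)$. There is a selection, invariant under a common scaling of $\theta$ and the data, whose gain $G\doteq V^\circ-V$ has these properties.*

*(i) $G\ge0$ everywhere, and $G>0$ almost everywhere.*

*(ii) Index $i$ is accepted only if $\|S_i\|\le(1+1/d)s/(1-\kappa)$.*

*(iii) Suppose that $\|\hat\theta\|\le T$, all entries of the profile are at most $1+h/80$, and all but at most one are at least $1-h/80$. Then*
$$G_i(y)\ge c(m,h,T)\,d^{-1}v_d\,(1-2mh)^{md}.$$

*Construction.* Put $T\doteq\sqrt{\bar\beta+2}+4$. Decreasing $\delta$ only shrinks $\mathcal O_i$, so in proving the containment we may assume $\delta\le1/(8T^2)$. Given $m$, choose $h\le1/(10m)$ with $(1-2mh)^{2m}>1-\delta$.

Run the selection of Lemma 4, and let $\mathcal B\doteq\{j:\theta\notin\mathcal O_j(y_j)\}$. Suppose that
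$$|\mathcal B|\le q\qquad\text{and}\qquad\operatorname{vol}\mathcal O_j(y_j)\le G_j(y_j)/2\quad\text{for all }j\notin\mathcal B. \tag{16}$$
In that case, reject instead all of $\mathcal B$, together with $q-|\mathcal B|$ of the previously rejected indices outside $\mathcal B$. If (16) fails, change nothing.

This is again a selection, so the rule is exact. For given $(i,y)$, the change can add only points of $\mathcal O_i(y)$, and only if this set has volume at most $G_i(y)/2$. The gain is thus at least $G/2$, which gives the conclusions of Theorem 2(a).

*Choice of $q_0$.* For a vector $z$, put $x=\theta+z$ and $\alpha=(1-s^2/\|x\|^2)_+$. The quantity $\|\theta-\alpha x\|^2-\alpha s^2$ is a continuous function of the scalars $\|\theta\|$, $\theta^{\mathrm T}z$, $\|z\|$ and $s>0$. It vanishes if $\theta^{\mathrm T}z=0$ and $\|z\|=s=1$, since both terms then equal $\|\theta\|^2/(1+\|\theta\|^2)$.

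By uniform continuity there is a $\tau_0=\tau_0(T,\delta)>0$ such that, for $\|\theta\|\le T$,
$$\max\big\{|\theta^{\mathrm T}S_j|,\ \big|\|S_j\|-1\big|,\ |s_j-1|\big\}\le2\tau_0\quad\Longrightarrow\quad\theta\in\mathcal O_j(y_j), \tag{17}$$
where $s_j$ is the scale of $(j,y_j)$. Set $q_0\doteq3+2T^2/\tau_0^2$.

*The typical event.* The rule is scale invariant, so assume $d\sigma^2=1$. Let $\iota>0$ be small in terms of $T,\delta,m,h$. Then take $\kappa$ and $1/d_0$ much smaller than $\iota$. Consider the event
$$\big|\|\hat\theta\|^2-1-\beta\big|\le\iota,\qquad\big|e_j^{\mathrm T}e_k-\mathbb I(j=k)\big|\le\iota\quad\text{for all }j,k\ne i. \tag{18}$$
Both $\|\Phi^{\mathrm T}w\|^2$ and $e_j^{\mathrm T}e_k$ are quadratic forms $w^{\mathrm T}Aw$ with $\|A\|\le1$ and $\|A\|_F^2\le d$. The first has mean $1$. The second has mean $\operatorname{tr}(K_{jk}-K_{ij}K_{ik})/d$, which is within $2\kappa$ of $\mathbb I(j=k)$.

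By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a deviation of size $x$ from the mean has probability at most
$$2\exp\Big(-c\min\Big\{\frac{x^2}{L_0^4\sigma^4\|A\|_F^2},\ \frac x{L_0^2\sigma^2\|A\|}\Big\}\Big).$$
The cross term $2\theta^{*\mathrm T}\Phi^{\mathrm T}w$ is $O(d^{-1/2})$-subgaussian. Hence (18) has probability at least $1-Ce^{-cd}$.

On this event, $s$ is close to $1$ and $\alpha$ is close to $\beta/(1+\beta)$, which gives (15). SPS accepts whenever $\|S_i\|<\min_{j\neq i}\|e_j\|/(1+\kappa)$, which gives the ball inside its region.

*Containment.* Assume (18), and let $\theta\notin\mathcal O_i(y)$. Then $i\in\mathcal B$, so the change cannot turn a rejection of $i$ into an acceptance. By Lemma 4(ii), it remains to consider $\|S_i\|\le1+2\iota$, in which case $\|\theta\|\le T-2$. We show that (16) then holds for every $\xi$, so that $i$ is rejected.

The Gram matrix of the $e_j$ has norm at most $2$, so $\sum_j(\theta^{\mathrm T}e_j)^2\le2T^2$. At most $2T^2/\tau_0^2$ indices therefore have $|\theta^{\mathrm T}e_j|>\tau_0$. By (2) and (P), all other $j\ne i$ satisfy the condition in (17). Thus $|\mathcal B|\le q$.

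For $j\ne i$ we have $\|\hat\theta(y_j)\|\le T$, and by (P) the pair $(j,y_j)$ meets the conditions of Lemma 4(iii). Its shrinkage factor is at most $1-s_j^2/T^2\le1-4\delta$, and $s_j\le1+\delta$. Hence
$$\operatorname{vol}\mathcal O_j(y_j)\le v_d(1-\delta)^{d/2}.$$
By the choice of $h$, this is at most $G_j(y_j)/2$ for $d\ge d_0$. This proves (a).

*Lower bound.* Choose $\beta'<\beta$ with $\beta'/(1+\beta')>\beta/(1+\beta)-\delta$, and draw $\theta^*\sim\mathcal N(0,\beta'\sigma^2I)$. The posterior is Gaussian with covariance $\frac{\beta'}{1+\beta'}\sigma^2I$. Among sets of a given volume, the ball around its mean has the largest posterior mass. For the volume in (b), this mass tends to zero by the law of large numbers.

The coverage is at least $p$, so the region has larger volume with probability at least $p-o(1)$. The prior probability of $\|\theta^*\|^2\le\beta d\sigma^2$ tends to one. Some such $\theta^*$ therefore has the required property. ∎

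### 5.1 Proof of Lemma 4

The idea is to pass gain from data sets that have it to their sign-perturbed neighbours.

Let $G^0$ be the gain of the self-tuned ridge SPS, and put $\bar V_i(y)\doteq v_d\,(s/(1-\kappa))^d$. Define recursively
$$G_i^k(y)\doteq\mathbb E_\xi\int\psi_i^\circ(\theta,y)\,\frac{G_j^{k-1}(y_j)}{\bar V_j(y_j)}\,d\theta, \tag{19}$$
where $j$ is the index of rank two in the SPS ordering at $\theta$, and $0/0=0$. By induction, $0\le G^k\le V^\circ\le\bar V$.

Selection $0$ is the self-tuned ridge SPS. For $k\ge1$, selection $k$ starts from the SPS decisions and draws an index uniformly from $[m]$. If this index is accepted, its decision is exchanged with that of the rejected index $j$ of rank two, with probability $G_j^{k-1}(y_j)/\bar V_j(y_j)$.

For given $(i,y)$, these exchanges remove the volume $G_i^k(y)/m$. If $i$ has rank two, then $\|S_i\|\le s+\kappa\|S_i\|$, so $\theta$ lies in a ball of volume $\bar V_i(y)$. The exchanges thus add a volume of at most $G_i^{k-1}(y)$. The gain of selection $k$ is therefore at least $G^k/m-G^{k-1}$.

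Mix selections $0,\dots,m-3$ with weights proportional to $(2m)^{-k}$. The gain of the mixture satisfies
$$G\ge c(m)\sum_{k=0}^{m-3}G^k.$$
Theorem 2(a) now gives (i). Property (ii) follows from the last claim of Lemma 2 and the bound just used for rank two.

For (iii), call the smallest entry of the profile *exceptional*. From the $m-2$ numbers $1-h,\dots,1-(m-2)h$, remove the one closest to it. Call the rest $t_1>\dots>t_{m-3}$. They are at distance at least $h/2$ from the exceptional entry.

We make $m-3$ moves. In move $k$, choose any $\theta$ with $t_k-h/20\le\|\hat\theta-\theta\|\le t_k$ and any $\xi$, and pass to the pair $(j,y_j)$ of rank two. By (P), the accumulated error in any entry is at most $5m\kappa\le h/80$. Hence, throughout the moves:

- the non-exceptional original entries stay within $h/40$ of $1$;
- the exceptional entry moves by at most $h/80$;
- the entry inserted in move $k$ stays within $h/10$ of $t_k$.

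Before move $k$, at least $m-2\ge q$ entries exceed $t_k+h/2$, so SPS accepts the chosen $\theta$. At least two entries near $1$ also remain, so the deleted entry is never an inserted one.

The final profile therefore has one entry near each $t_k$, one near $1$, and one more that is either near $1$ or exceptional. Consecutive entries differ by at least $h/4$, except possibly the two largest. Also $\|\hat\theta\|\le T+3m$, as each move changes $\hat\theta$ by at most $3$.

For the final pair and every $\omega$, the radius $\rho$ is within $2\kappa$ of the $q$th largest entry. Each $\|B_l\|$, other than that of the reference index, is within $2\kappa$ of $\|e_l\|$. Since $3\le q\le m-2$, it follows that $\rho\ge1-mh$ and that the reference index belongs to a critical pair of $B$ with $\Delta\ge h/8$.

For the dyadic $\mu\in(h/32,h/16]$ we thus have $\bar\chi\ge h/16$ in all directions. The sphere has area $dv_d$, so (6) gives
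$$G^0\ge c\,d^{-1}v_d(1-mh)^d$$
for the final pair.

In each move, the admissible $\theta$ fill a shell of volume at least $(h/20)v_d(1-mh)^d$, and $\bar V_j(y_j)\le v_d(1+h)^d$. Applying (19) backwards along the moves gives
$$G_i^{m-3}(y)\ge\left[\frac h{20}\Big(\frac{1-mh}{1+h}\Big)^d\right]^{m-3}c\,d^{-1}v_d(1-mh)^d\ge c\,d^{-1}v_d(1-2mh)^{md}.\qquad∎$$

## 6. Conclusion

With three or more parameters, a suitably tuned ridge penalty improves on the volume of SPS uniformly over all data sets, while the coverage remains exact for all independent symmetric noises. With one or two parameters this is impossible. In high dimension, the improved region can come arbitrarily close to the best radius available to a user who knows that the noise is Gaussian and knows its variance.

We have not optimized the constants, and the regions need not be convex. The scores in Table 1 require only sorting and solving scalar quadratic equations. The rule of Theorem 3, however, involves the nested integrals (19). An efficient rule with the same guarantees, and extensions to kernel-based penalties and feedback systems, remain open.
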